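# On the weakest componentwise condition for strong posterior consistency in mixtures with a bounded number of components

Claude

*Autonomous unpublished manuscript*

SUMMARY

Cheng and Sahu (2002) showed that the usual entropy condition for strong posterior consistency passes from a component model to its mixtures with a bounded number of components. We determine how far that condition can be weakened. Consistency of the component model is not enough. What is needed is that the testing condition of Schwartz and Barron hold uniformly over the null densities lying below any given integrable function.

If the prior of each component has this property, the mixture posterior is strongly consistent throughout the Kullback-Leibler support, whatever the weights and the dependence between components. Any prior without the property can be coupled with a second component that satisfies the entropy condition, so that consistency fails within the Kullback-Leibler support.

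For models with an integrable envelope the property is equivalent to the $L_1$ entropy condition, which is therefore necessary in this sense. For densities within fixed factors of a true density in the Kullback-Leibler support, we also characterize exponentially fast consistency by an integral condition on the prior.

Keywords: BAYESIAN INFERENCE, EXCHANGEABILITY, KULLBACK-LEIBLER SUPPORT, METRIC ENTROPY, UNIFORM TESTS.

## 1 Introduction

A finite mixture density has the form

$$f=\sum_{j=1}^k w_jg_j,\qquad k\le K. \tag{1}$$

The bound $K$ is fixed, and a prior is placed on $k$, the weights $w_j$ and the component densities $g_j$. The observations $X_1,\dots,X_n$ are independent with density $f_0$. The posterior is strongly consistent if its mass on each Hellinger neighborhood of $f_0$ tends to one almost surely.

Schwartz (1965) proved consistency from a Kullback-Leibler support condition and the existence of tests. Barron (1988) characterized exponentially fast consistency in terms of tests. Tests are usually obtained from the entropy conditions of Barron *et al.* (1999) and Ghosal *et al.* (1999), or from the related summability condition of Walker (2004); see Choi and Ramamoorthi (2008). These conditions are sufficient but not necessary, and recent work avoids them in particular models (Bariletto *et al.*, 2025; arXiv:2612.37389). Miller (2023) treats mixtures at almost every parameter value. Bariletto and Walker (2025) study what must happen when consistency fails.

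Cheng and Sahu (2002) asked for conditions which can be checked on each component and which imply consistency for (1). They showed that the entropy condition of Barron *et al.* is inherited by mixtures with independent components. A frequentist counterpart is that uniform learnability is inherited by mixtures (Ashtiani *et al.*, 2018). Neither result says what a component *must* satisfy.

In this paper we answer that question for arbitrary priors, parametric or not. Theorem 1 identifies the largest class of component priors which contains those of Barron *et al.* and guarantees consistency for (1). It is defined by a uniform testing condition, Assumption (U).

Theorem 4 shows that, under an integrable envelope, (U) is exactly the entropy condition of Ghosal *et al.* This is a converse to the classical construction of tests from entropy (Le Cam, 1973). Theorem 5 gives the exact condition for exponential consistency at a single density when likelihood ratios are bounded above and below. Unlike Barron's characterization, it refers neither to tests nor to samples. To our knowledge these three characterizations are new.

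Necessity here concerns guarantees made component by component. We do not claim that every mixture built from a prior violating (U) is inconsistent.

Section 2 gives the assumptions and two lemmas. Section 3 proves the main theorem, Section 4 derives the explicit conditions, and Section 5 contains examples.

## 2 Base Model and Assumptions

Let $\mathcal F$ be the set of Lebesgue densities on $\mathbb R^d$ with the $L_1$ distance $\|\cdot\|$, which generates the Hellinger topology. Write $B(g,\varepsilon)$ for a closed ball, $D(\cdot\|\cdot)$ for Kullback-Leibler divergence, and $g^n(x)=\prod_{i\le n}g(x_i)$. A *base model* is a Borel probability $\pi$ on $\mathcal F$. Using jointly measurable versions of the densities, put

$$m_V^n(x)=\int_V g^n(x)\,\pi(dg),\qquad V\subset\mathcal F .$$

The posterior probability of $V$ is $m_V^n/m_{\mathcal F}^n$, evaluated at the data.

For non-negative integrable functions let

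$$\alpha(m,m')=\int\min(m,m'),\qquad \rho(m,m')=\int\sqrt{mm'}.$$

Thus $\alpha$ is the smallest sum of the two errors of a test between $m$ and $m'$. It is monotone and subadditive in each argument, and it does not decrease when coordinates are integrated out. For $C\ge1$ we have $\alpha(m,Cm')\le C\alpha(m,m')$. Also $\alpha\le\rho$, and $\rho^2\le2\alpha$ for densities.

**Assumption (A1).** For every $\varepsilon>0$, $\pi\{g:D(f_0\|g)<\varepsilon\}>0$.

**Assumption (E).** For all $\varepsilon,b>0$ there are $c>0$ and sets $F_n$ such that, for all large $n$, $F_n$ is covered by at most $e^{bn}$ balls of radius $\varepsilon$ and $\pi(F_n^c)\le e^{-cn}$.

Assumption (E) is the condition of Ghosal *et al.* (1999). **Assumption (A2)** of Barron *et al.* (1999), used by Cheng and Sahu, replaces the balls by upper brackets $\{g:g\le \bar g\}$ with $\int \bar g\le1+\varepsilon$. Such a bracket has diameter at most $2\varepsilon$, so (A2) implies (E).

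**Assumption (U).** For every integrable $u\ge 0$ and every $\varepsilon>0$ there is $c>0$ such that, for all large $n$,

$$\sup_{p\in\mathcal F,\ p\le u}\alpha\big(p^n,\ m^n_{B(p,\varepsilon)^c}\big)\le e^{-cn}. \tag{2}$$

For a single $p$ this is the usual testing condition, with the second error averaged over the prior. The test may depend on $p$, and only the bound is uniform. By the properties of $\alpha$, (U) is preserved by averaging finitely many priors and by conditioning on a set of positive probability.

We use the following standard bound. If $F$ is covered by $N$ balls of radius $\varepsilon/4$, then for every density $p$,

$$\alpha\big(p^n,m^n_{F\setminus B(p,\varepsilon)}\big)\le2Ne^{-n\varepsilon^2/32}. \tag{3}$$

Indeed, suppose a ball contains $g_0\notin B(p,\varepsilon)$. Each of its members gives the set $\{g_0>p\}$ a probability at least $\varepsilon/4$ larger than $p$ does. Hoeffding's inequality and subadditivity give (3).

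There is also a canonical sieve. Let

$$T(r,\varepsilon)=\{g:\pi(B(g,\varepsilon))<e^{-r}\}.$$

These sets decrease in $r$ and have three properties.

(T1) $T(r,\varepsilon)^c$ is covered by at most $e^r$ balls of radius $2\varepsilon$.

(T2) $\pi(T(r,\varepsilon)\cap B(p,\varepsilon/2))\le e^{-r}$ for every $p$.

(T3) $\pi(T(r,\varepsilon))\to0$ as $r\to\infty$.

For (T1), take a maximal subset with distances greater than $2\varepsilon$; the $\varepsilon$-balls about its points are disjoint. For (T2), the intersection lies in the $\varepsilon$-ball about any of its points. Property (T3) holds because $\mathcal F$ is separable.

**Lemma 1**

*Each of the following is equivalent to (U).*

*(i) For all $u,\varepsilon$ there is $c>0$ with $\sup_{p\le u}\alpha(p^n,m^n_{T(n,\varepsilon)})\le e^{-cn}$ for all large $n$.*

*(ii) For all $u,\varepsilon$ and $0<b\le1$ there are $c>0$ and sets $F_n$ such that, for all large $n$, $F_n$ is covered by at most $e^{bn}$ balls of radius $\varepsilon$ and $\sup_{p\le u}\alpha(p^n,m^n_{F_n^c})\le e^{-cn}$.*

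*In particular, (E) implies (U).*

Proof: Assumption (U) at radius $\varepsilon/2$, together with (T2), gives (i). Given (i), put $s=\lfloor bn\rfloor$ and $F_n=T(s,\varepsilon/2)^c$. Then (ii) follows from (T1) by testing with only $s$ observations. Finally, (ii) with radius $\varepsilon/4$ and $b=\min(1,\varepsilon^2/64)$ gives (U) by (3). □

**Corollary 1**

*Suppose (A1) holds, and (2) holds with $u=f_0$ for every $\varepsilon$. Then, almost surely, the posterior probability of each $B(f_0,\varepsilon)^c$ tends to zero exponentially fast.*

Proof: Let $L_n=m^n_{B(f_0,\varepsilon)^c}/f_0^n$. Then $E\min(1,L_n)\le e^{-cn}$, so $L_n\le e^{-cn/2}$ eventually, almost surely. Under (A1), for every $\eta>0$ we have $m^n_{\mathcal F}/f_0^n\ge e^{-\eta n}$ eventually, almost surely (Barron *et al.*, 1999, Lemma 4). □

The next lemma is the main tool. It finds a product density that is hard to distinguish from a given exchangeable one. Conditioning on some coordinates to make others nearly independent is a known device (Raghavendra and Tan, 2012; Berta *et al.*, 2024). Here we must also keep the number of conditioning coordinates relatively small, and keep the resulting density below an envelope.

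**Lemma 2**

*Given $A\ge1$ and $0<\gamma\le1$, there are $\kappa,\delta\in(0,1)$ and $N_0$ with the following property. Let $N\ge N_0$, and let $Y_1,\dots,Y_N$ be exchangeable with a joint density. Let $R_s$ be the density of $s$ of them, and $q_t$ the conditional density of $Y_{t+1}$ given $Y_1,\dots,Y_t$. Suppose that, for a density $v$ and a function $u\ge0$,*

$$D(R_N\|v^N)\le AN,\qquad E\int(q_t-u)^+\le\kappa\quad(0\le t<N).$$

*Then there are an integer $s\in[\delta N,N]$ and a density $p\le4u$ with $\alpha(R_s,p^s)\ge e^{-\gamma s}$.*

Proof: Put $\beta=\gamma/4$, $\kappa=\beta/12$ and $L=\lceil72A/\beta^2\rceil$. Let $I_t=ED(q_t\|v)$. The chain rule gives $D(R_t\|v^t)=\sum_{j<t}I_j$. By exchangeability and convexity, $I_t$ is non-decreasing. Hence $I_t\le2A$ for $t\le N/2$.

Consider the integers $t_i=L^i\lfloor N/(2L^L)\rfloor$, $0\le i\le L$. For some $i<L$ we have $I_{t_{i+1}}-I_{t_i}\le2A/L$. Put $t=t_i$ and $r=(L-1)t$. Let $S$ be the conditional density of $Y_{t+1},\dots,Y_{t+r}$ given the first $t$ variables. Then

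$$ED(S\|q_t^r)=\sum_{j=t}^{t+r-1}(I_j-I_t)\le\frac{2Ar}{L},$$

$$ED(S\|R_r)=\sum_{j=t}^{t+r-1}I_j-\sum_{j=0}^{r-1}I_j\le2At\le\frac{4Ar}{L}.$$

By Markov's inequality we can fix values of the first $t$ variables such that, with $q=q_t$,

$$D(S\|q^r)+D(S\|R_r)\le\frac{18Ar}{L}\le\frac{\beta^2r}{4},\qquad\int(q-u)^+\le3\kappa .$$

Jensen's inequality under $S$ gives $\rho(R_r,q^r)\ge e^{-\beta^2r/8}$. Therefore $\alpha(R_r,q^r)\ge\frac12e^{-\beta^2r/4}$.

It remains to truncate $q$. Let $G=\{q\le2u\}$. Then $\int_{G^c}q\le6\kappa=\beta/2$, so $p=q1_G/\int_Gq$ is at most $4u$. Under $q^r$, the probability that more than $\beta r$ coordinates fall outside $G$ is at most $e^{-\beta^2r/2}$. Removing this event from $\min(R_r,q^r)$ leaves a symmetric function whose integral is at least $\frac14e^{-\beta^2r/4}$ for large $N$.

Put $s=\lfloor r/2\rfloor$. A uniformly chosen set of $b\le\beta r$ positions misses the first $s$ with probability at least $(1/2-\beta)^b\ge4^{-\beta r}$. By symmetry, at least this fraction of the integral has its first $s$ coordinates in $G$, where $q\le p$. Integrating out the other coordinates gives

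$$\alpha(R_s,p^s)\ge\tfrac14e^{-\beta^2r/4}4^{-\beta r}\ge\tfrac14e^{-3\gamma r/8}\ge e^{-\gamma s}$$

for large $N$. We may take $\delta=1/(8L^L)$. □

## 3 Mixtures of the Base Model

A *mixture prior* is any joint distribution for $k$, the weights and the components in (1). Its *component priors* are the laws of $g_j$ given $k$, for $j\le k$ and each $k$ of positive probability. No independence is assumed.

A mixture prior induces a prior on $\mathcal F$, to which the assumptions of Section 2 can be applied. We call it *consistent* if its posterior is strongly consistent at every $f_0$ for which the induced prior satisfies (A1).

A *two-component prior* will mean one with $k=2$ and with $w_1$ uniform on $(0,1)$, independent of the components.

The main result is the following. It is deduced from Theorems 2 and 3 below.

**Theorem 1**

*For any base model $\pi$ the following are equivalent.*

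*(a) $\pi$ satisfies (U).*

*(b) For every finite $K$, a mixture prior is consistent whenever each of its component priors either equals $\pi$ or satisfies (U).*

*(c) A two-component prior, with possibly dependent components, is consistent whenever its first component prior is $\pi$ and its second is countably supported and satisfies (A2).*

*(d) For every $V$ with $\pi(V)>0$ and every countably supported $\pi_1$ satisfying (A2), the two-component prior with components drawn independently from $\frac12\pi(\cdot|V)+\frac12\pi_1$ is consistent.*

Theorem 2 and Corollary 1 show that (a) implies (b) and (d). Since (A2) implies (U), (b) implies (c). Theorem 3 shows that each of (c) and (d) implies (a).

The priors in (d) have the independent form used by Cheng and Sahu. The bound $K$ cannot simply be dropped from (b). In the counterexample of Barron *et al.* (1999), the offending densities are finite mixtures of uniform densities, and their component priors have finite support.

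### 3.1 Inheritance of Assumption (U) by the Mixture Model

**Theorem 2**

*If $K<\infty$ and every component prior satisfies (U), then the mixture prior satisfies (U).*

We do not know which observations belong to which component, and there are too many possible labelings for a union bound. The following lemma avoids that bound.

**Lemma 3**

*Let $\pi$ satisfy (U). Fix $u$, $\varepsilon$ and $b,\eta\in(0,1)$. Let $(g,h)$ be any random pair of densities with $g\sim\pi$, and put*

$$M_n=E\big[1\{g\in T(bn,\varepsilon)\}\,(\eta g+(1-\eta)h)^n\big].$$

*There is $c>0$ with $\sup_{p\le u}\alpha(p^n,M_n)\le e^{-cn}$ for all large $n$.*

Proof: Choose $\gamma\in(0,1]$ so that Lemma 1(i) holds with exponent $2\gamma$ for the envelope $16u/\eta$. Put $A=1+\log(4/\eta)$, and take $\kappa,\delta$ from Lemma 2. Choose $0<\tau\le\min(b,\eta/4)$ with $(4/\eta)\sqrt{A\tau}\le\kappa$. Finally set

$$N=\lfloor\tau n\rfloor,\qquad c=\min(\eta^2/4,\ \gamma\delta\tau/5).$$

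For large $n$ we have $2cn<\gamma\delta N\le N$. Suppose that $\alpha(p^n,M_n)>e^{-cn}$ for some $p\le u$ and some large $n$.

Let $P$ be the following law. Draw $(g,h)$, and independently mark each of $n$ indices with probability $\eta$. Draw $X_i$ from $g$ if $i$ is marked and from $h$ otherwise. Let $H$ be the event that $g\in T(bn,\varepsilon)$ and at least $\eta n/2$ indices are marked. Let $M'$ be the sub-density of $X=(X_1,\dots,X_n)$ on $H$. By Hoeffding's inequality,

$$\alpha':=\alpha(p^n,M')\ge e^{-cn}-e^{-\eta^2n/2}\ge e^{-2cn}.$$

Define a probability $J$ by

$$\frac{dJ}{dP}=\frac{1_H}{\alpha'}\min\Big\{1,\frac{p^n(X)}{M'(X)}\Big\}.$$

Then $dJ/dP\le e^{2cn}1_H$, and the density of $X$ under $J$ is at most $e^{2cn}p^n$.

Under $J$, sample $N$ marked indices in order without replacement. Call the corresponding observations $Y_1,\dots,Y_N$. They are exchangeable, and we use the notation of Lemma 2. Under $P$, given $g$ and the marks, such observations would be independent with density $g$. Since $N\le bn$, this gives

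$$R_s\le e^{2cn}m^s_{T(s,\varepsilon)},\qquad s\le N. \tag{4}$$

For $t\le N$, let $W_t$ consist of $Y_1,\dots,Y_t$ followed by the other $n-t$ observations in random order. At each draw at least $\eta n/4$ marked indices remain. Given $X$ and the marks, each ordering therefore has probability at most

$$\frac{(4/(\eta n))^t}{(n-t)!}\le\frac{(4/\eta)^t}{n!}.$$

It follows that $W_t$ has density at most $e^{2cn}(4/\eta)^tp^n\le e^{AN}p^n$. Taking $t=N$ gives $D(R_N\|p^N)\le AN$.

Now let $t<N$. Given $Y_1,\dots,Y_t$, the remaining coordinates of $W_t$ have a common marginal density $\tilde q_t$. Divergence from a product measure is superadditive, so

$$(n-t)\,ED(\tilde q_t\|p)\le AN.$$

Pinsker's inequality gives $E\int(\tilde q_t-p)^+\le\sqrt{A\tau}$. The index of $Y_{t+1}$ is uniform on a subset containing at least a fraction $\eta/4$ of the remaining indices. Hence $q_t\le(4/\eta)\tilde q_t$, and

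$$E\int(q_t-4u/\eta)^+\le(4/\eta)\sqrt{A\tau}\le\kappa .$$

Lemma 2 now supplies $s\in[\delta N,N]$ and a density $\tilde p\le16u/\eta$. By (4),

$$e^{-\gamma s}\le\alpha(R_s,\tilde p^s)\le e^{2cn}\alpha\big(m^s_{T(s,\varepsilon)},\tilde p^s\big)\le e^{2cn-2\gamma s}.$$

Thus $\gamma\delta N\le2cn$, a contradiction. □

Proof of Theorem 2: As (U) is preserved by finite averages, we may fix $k$. We verify Lemma 1(ii) for given $u$, $b$ and $\varepsilon\le1$. Put $\eta=\varepsilon/(4k)$. Let $T_j$ be the set $T(bn/(2k),\varepsilon/8)$ formed from the $j$th component prior. By (T1), $T_j^c$ has an $\varepsilon/4$-net with at most $e^{bn/(2k)}$ points.

Form all mixtures whose components come from these nets and whose weights come from a fixed $\varepsilon/4$-net of the simplex in $\ell_1$. For large $n$ there are at most $e^{bn}$ of them. Let $F_n$ be the union of the $\varepsilon$-balls about them.

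If $g_j\notin T_j$ whenever $w_j\ge\eta$, then $f$ is within $\varepsilon/4+2k\eta+\varepsilon/4=\varepsilon$ of one of these mixtures. So $f\notin F_n$ implies that $g_j\in T_j$ and $w_j\ge\eta$ for some $j$. In that case $f=\eta g_j+(1-\eta)h$ for a density $h$; when $w_j<\eta$ we put $h=g_j$. The marginal of $F_n^c$ is therefore at most a sum of $k$ functions of the form $M_n$. Lemma 3 and subadditivity complete the proof. □

### 3.2 Necessity of Assumption (U)

**Theorem 3**

*Suppose $\pi$ does not satisfy (U). Then there are a density $v$, a number $r>0$, and two-component priors of each of the forms in Theorem 1(c) and (d), with the following properties.*

*(i) Every $f_0$ in $\mathcal D=\{f\in\mathcal F:v/2\le f\le2v\}$ satisfies (A1) for both priors.*

*(ii) For every $f_0$ in a dense $G_\delta$ subset of $\mathcal D$, the posterior probability of $B(f_0,r)$ tends to zero in probability along a subsequence, under both priors.*

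Failure of (U) says only that the likelihood is appreciable on an event which may be rare. Mixing turns this into a lower bound for typical samples. Inequality (5) below is a case of the reverse hypercontractivity of Mossel *et al.* (2013), which Liu *et al.* (2020) used for a related purpose. We include a proof.

**Lemma 4**

*Let $p,h$ be densities and $0<a<1$. Suppose $f=ap+(1-a)h$ is positive and $ap\le f/2$. For $X\sim f^n$ put*

$$\Lambda=\frac{1}{f^n(X)}\int_V(ag+(1-a)h)^n(X)\,\pi(dg).$$

*Then $E\log\Lambda\ge2\log\rho(p^n,m_V^n)$.*

Proof: For $F\ge0$ integrable under $p$, let $QF=(F+E_pF)/2$. For a function of $n$ variables let $Q_n$ apply $Q$ in each coordinate. We claim that

$$E_{p^n}\log Q_nF\ge2\log E_{p^n}\sqrt F. \tag{5}$$

For $n=1$, normalize so that $E_pF=1$, and put $z=E_p\sqrt F$. The function $\log\{(1+y^2)/2\}$ has second derivative at least $-1/4$, so it is at least $(y-1)-(y-1)^2/8$. Taking $y=\sqrt F$ gives

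$$E_p\log QF\ge-\tfrac54(1-z)\ge2\log z.$$

For the induction step, write $[F]=(E\sqrt F)^2$, with expectation over the first coordinate only. This functional is concave, so $[Q_{n-1}F]\ge Q_{n-1}[F]$, where $Q_{n-1}$ acts on the other coordinates. Thus

$$E\log Q_nF\ge E\log[Q_{n-1}F]\ge E\log Q_{n-1}[F]\ge2\log E\sqrt F .$$

Now put $\sigma=ap/f\le1/2$. Independently for each $i$, let $Z_i=X_i$ with probability $2\sigma(X_i)$, and otherwise draw $Z_i$ afresh from $p$. Then $Z\sim p^n$. With $G=(g/p)1\{p>0\}$ we have $E_pG\le1$, so at $X_i$,

$$\frac{ag+(1-a)h}{f}\ge\sigma G+(1-\sigma)E_pG=E[QG(Z_i)\mid X_i].$$

Multiplying over $i$ and integrating over $V$ gives $\Lambda\ge E[Q_nF(Z)\mid X]$ for $F=m_V^n/p^n$. Jensen's inequality and (5) finish the proof. □

Proof of Theorem 3: As in the counterexample of Barron *et al.* (1999), we make distant densities fit the data better than nearby ones. The use of category in this subject goes back to Freedman (1965).

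*Step 1: the distant densities.* By Lemma 1(i) there are $u$, $\varepsilon$, strictly increasing integers $n_j$ and densities $p_j\le u$ with

$$\alpha\big(p_j^{n_j},m^{n_j}_{T(n_j,\varepsilon)}\big)=e^{-o(n_j)}.$$

We may assume $u>0$ everywhere. Passing to a subsequence, either all the $p_j$ are within $\varepsilon/4$ of one another, or their mutual distances are bounded below. Choose $0<\zeta\le\min(\varepsilon/4,1/8)$. In the second case require also that the mutual distances are at least $3\zeta$.

Remove the balls $B(p_i,\varepsilon/2)$, $i\le j$, from $T(n_j,\varepsilon)$. Take a compact subset $V_j$ of what remains, losing a further mass of at most $e^{-n_j}$. By (T2) the total loss is at most $(j+1)e^{-n_j}$. So

$$\alpha_j:=\alpha\big(p_j^{n_j},m_{V_j}^{n_j}\big)=e^{-o(n_j)}. \tag{6}$$

We can also arrange that

$$\|g-p_i\|\ge\zeta\quad\text{for all } i,j \text{ and } g\in V_j. \tag{7}$$

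In the first case this is automatic. In the second, each compact $V_j$ is at distance less than $\zeta$ from only finitely many $p_i$, all with $i>j$, and we thin the sequence.

*Step 2: the priors.* Take a small Euclidean ball $O$ with $\int_Ou\le1/16$. Let $v$ be the average of $u/\int u$ and the uniform density on $O$. Put $a=1/(8\int u)\le1/8$. Then $ap_j\le v/4\le f/2$ for every $f\in\mathcal D$. Comparing the probabilities of $O$ shows that

$$\|h-p_i\|\ge1/8\ge\zeta\quad\text{for all } i \text{ and every density } h\ge v/4. \tag{8}$$

Let $e_1,e_2,\dots$ be dense in $\mathcal D$, with each term repeated infinitely often. Let $\xi_1,\xi_2,\dots$ be functions on $\mathbb R^d$ that are independent symmetric signs under $v$. They are bounded and orthonormal. Hence $\int\xi_lg\to0$ for every integrable $g$, uniformly on $L_1$-compact sets.

We now select a further subsequence of the triples $(n_j,p_j,V_j)$ and relabel it. We also choose integers $l_j$. The choices are made in the order $n_1,l_1,n_2,l_2,\dots$. Put $n_0=1$, $b_j=e^{-n_{j-1}}$ and $c_j=(a\zeta/j)^2/512$. By (T3) and (6), we can take $n_j>n_{j-1}$ so large that

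$$\pi(T(n_j,\varepsilon))\le b_j,\qquad \frac{c_jn_j}{4}\ge\max\Big\{j(1+2|\log\alpha_j|),\ \log\frac{64n_j}{b_j}\Big\}. \tag{9}$$

With $l_j$ to be specified in Step 4, define

$$f_j=\Big(1-\frac1j\Big)e_j+\frac1j\,v\Big(1+\frac{\xi_{l_j}}2\Big)\in\mathcal D,\qquad h_j=\frac{f_j-ap_j}{1-a}\ge\frac v4 .$$

Let $V=\bigcup_jV_j$. Let $\pi_1$ give mass $b_j\le e^{-j}$ to $h_j$, and spread its remaining mass over the $e_i$ in proportion to $2^{-i}$. The sets $\{e_i,h_i:i\le n\}$ show that $\pi_1$ satisfies (A2).

These choices define the prior of form (d). For form (c), draw the first component from $\pi$. If it lies in $V$, draw the second from $\pi_1$; otherwise let the second be $e_1$. The second component prior again satisfies (A2). The rest of the proof applies to both priors.

For $f_0\in\mathcal D$ we have $D(f_0\|e_i)\le\int(f_0-e_i)^2/e_i\le3\|f_0-e_i\|$. Giving weight $w$ to another component increases this divergence by at most $-\log(1-w)$. This proves (i).

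*Step 3: the denominator.* Let $n=n_j$, and let the data have density $f_j$. Apply Lemma 4 to $p_j,h_j,V_j$. Since $E\Lambda\le1$, we obtain $E(-\log\Lambda)^+\le1+2|\log\alpha_j|$. By (9), $\Lambda\ge e^{-c_jn/4}$ with probability at least $1-1/j$.

For $a\le w\le a+1/n$,

$$wg+(1-w)h_j\ge(1-2/n)\{ag+(1-a)h_j\},$$

and $(1-2/n)^n\ge1/16$. The prior on the pairs $(g,h_j)$ with $g\in V_j$ is at least $b_j\pi(dg)/4$. So, with the same probability, the likelihood ratio to $f_j^n$ integrated over the whole prior is at least

$$\frac{b_j\Lambda}{64n}\ge e^{-c_jn/2}. \tag{10}$$

*Step 4: the numerator.* Let $m$ be the marginal, under the mixture prior, of the densities in $B(f_j,a\zeta/2)$. We show that a sufficiently large $l_j$ gives

$$\alpha(f_j^n,m)\le Ce^{-c_jn}, \tag{11}$$

where $C$ does not depend on $j$. Divide the prior draws into three groups.

First, consider draws in which neither component is drawn as an $h_i$ with $i\ge j$. Their marginal is at most $Cm^*$. Here $m^*$ comes from a uniform weight and the product of two copies of the measure

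$$\pi+\sum_i2^{-i}\delta_{e_i}+\sum_{i<j}b_i\delta_{h_i}.$$

It has mass at most 9 and does not depend on $l=l_j$. Write $f_j=\bar f+v\xi_l/(2j)$ and $\sqrt{f_j}=s_0+s_1\xi_l$, where $\bar f,s_0,s_1$ do not depend on $l$. Since $\bar f\le2v$ and $(\sqrt{1+t}+\sqrt{1-t})/2\le1-t^2/8$,

$$s_0\le\{1-1/(128j^2)\}\sqrt{\bar f}.$$

Expand the product in $\rho(f_j^n,m^*)$. For non-empty $I$, the functions $\prod_{i\in I}\xi_l(x_i)$, $l\ge1$, are bounded and orthonormal under $v^n$. So every term containing $\xi_l$ tends to zero as $l\to\infty$. Applying the Cauchy-Schwarz inequality to the remaining term, we get for large $l$

$$\alpha(f_j^n,m^*)\le\rho(f_j^n,m^*)\le4e^{-n/(128j^2)}\le4e^{-c_jn}.$$

Second, consider the remaining draws in which a component is drawn as $h_i$ with $i>j$, or as $e_i$ with $i>2n$, or lies in $\bigcup_{i>j}V_i$. By (9) they have total prior mass at most $Ce^{-n}$.

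Every other draw gives a density $f=wg+(1-w)h_j$ with $0\le w\le1$ and $g$ in the compact set

$$V_1\cup\dots\cup V_j\cup\{e_i:i\le2n\}\cup\{h_i:i<j\},$$

which does not depend on $l$. Two copies of $h_j$ correspond to $w=0$. Now

$$f-f_j=a(g-p_j)+(w-a)(g-h_j).$$

By (7) and (8), $f\in B(f_j,a\zeta/2)$ forces $|w-a|\ge a\zeta/4$. Uniformly in $w$ and $g$,

$$\int\xi_l(f-f_j)\longrightarrow\frac{a-w}{2j(1-a)}\qquad(l\to\infty).$$

For large $l$, the means of $\xi_l$ under $f_j$ and under any such $f$ in the ball therefore differ by at least $a\zeta/(8j)$. A two-sided Hoeffding test has both errors at most $2e^{-c_jn}$. This proves (11).

*Step 5: conclusion.* By (11), $m/f_j^n\le e^{-3c_jn/4}$ except with probability $Ce^{-j}$. Combine this with (10). With $f_j$-probability tending to one, the posterior mass of $B(f_j,a\zeta/2)$ at time $n_j$ is at most $e^{-j}$.

Every tail of $(f_j)$ is dense in the complete space $\mathcal D$. By Baire's theorem, the $f_0\in\mathcal D$ with $\|f_0-f_j\|<1/(jn_j)$ for infinitely many $j$ form a dense $G_\delta$. For those $j$ we have $\|f_0^{n_j}-f_j^{n_j}\|\le1/j$. This proves (ii) with $r=a\zeta/4$. □

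## 4 Explicit Conditions for Bounded Base Models

**Theorem 4**

*Suppose there is an integrable $u$ with $g\le u$ for $\pi$-almost all $g$. Then (U), and hence each statement of Theorem 1, is equivalent to (E). It is also equivalent to the following condition: for every $\varepsilon>0$ there is $\lambda>0$ with*

$$\int\pi\big(B(g,\varepsilon)\big)^{-\lambda}\,\pi(dg)<\infty. \tag{12}$$

Proof: Condition (12) says that $\pi(T(n,\varepsilon))$ decreases exponentially for each $\varepsilon$. It implies (E) by (T1), and (E) implies (U) by Lemma 1.

Assume (U). Choose $\gamma\in(0,1]$ so that Lemma 1(i) holds with exponent $2\gamma$ for the envelope $4u$. Let $T=T(N,\varepsilon)$ with $N$ large and $\pi(T)>0$. Apply Lemma 2 to $R_N=m_T^N/\pi(T)$. Its conditional densities are at most $u$, and we may take $v=u/\int u$ and $A=1+\log\int u$. We obtain $s\in[\delta N,N]$ and $p\le4u$ with

$$\pi(T)e^{-\gamma s}\le\alpha(m_T^s,p^s)\le\alpha\big(m^s_{T(s,\varepsilon)},p^s\big)\le e^{-2\gamma s}.$$

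Hence $\pi(T(N,\varepsilon))\le e^{-\gamma\delta N}$, which gives (12). □

At one given density, the exact condition has the same form as (12), with each ball replaced by the cap

$$C_\delta(g)=\Big\{g':\int\frac{gg'}{f_0}>1+\delta\Big\}.$$

The proof uses the second moment method familiar in minimax testing (Ingster and Suslina, 2003). Its covering argument resembles those used for statistical queries (Feldman, 2017).

**Theorem 5**

*Suppose (A1) holds and, for some constant $M$, $f_0/M\le g\le Mf_0$ for $\pi$-almost all $g$. The following are equivalent.*

*(a) For every $\varepsilon>0$ there is $c>0$ such that, almost surely, the posterior probability of $B(f_0,\varepsilon)^c$ is at most $e^{-cn}$ for all large $n$.*

*(b) For every $\varepsilon>0$, such a bound holds with probability tending to one.*

*(c) For every $\varepsilon>0$ there are $\delta,\lambda>0$ with*

$$\int_{B(f_0,\varepsilon)^c}\pi\big(C_\delta(g)\big)^{-\lambda}\,\pi(dg)<\infty. \tag{13}$$

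Proof: We may take $M\ge e$. Put $W=B(f_0,\varepsilon)^c$ and $S_r=\{g\in W:\pi(C_\delta(g))<e^{-r}\}$. Condition (13) holds for some $\lambda$ exactly when $\pi(S_r)$ decreases exponentially.

Assume (c), and put $b=\delta^2/(8M^2)$. Draw $\lceil e^{2bn}\rceil$ densities $g_i'$ independently from $\pi$. For $g\in W\setminus S_{bn}$, the probability that none lies in $C_\delta(g)$ is at most $\exp(-e^{bn})$. Fix a draw for which the set of $g$ missed in this way has prior mass at most $\exp(-e^{bn})$.

The function $g_i'/f_0$ takes values in $[0,M]$. Its mean is 1 under $f_0$, and exceeds $1+\delta$ under any $g$ with $g_i'\in C_\delta(g)$. Hoeffding's inequality gives

$$\alpha(f_0^n,m_W^n)\le\pi(S_{bn})+\exp(-e^{bn})+2\lceil e^{2bn}\rceil e^{-4bn}.$$

Corollary 1 yields (a), and (a) implies (b).

Assume (b). Since $m^n_{\mathcal F}/f_0^n$ has mean one, $m_W^n/f_0^n\le e^{-cn/2}$ with probability tending to one. Choose $\delta>0$ with $\delta+2\sqrt\delta\log M<c/2$. Put $n=\lfloor N/\log M\rfloor$, and suppose that $\pi(S_N)\ge e^{-\delta n}$ for infinitely many integers $N$.

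For these $N$, the variable $Z=m^n_{S_N}/\{\pi(S_N)f_0^n\}$ has mean one, and

$$EZ^2=\iint\Big(\int\frac{gg'}{f_0}\Big)^n\pi(dg|S_N)\,\pi(dg'|S_N)\le(1+\delta)^n+\frac{M^ne^{-N}}{\pi(S_N)}\le2e^{\delta n}.$$

By the Paley-Zygmund inequality, $P(Z\ge1/2)\ge e^{-\delta n}/8$.

Changing one observation changes $\log Z$ by at most $2\log M$. By the bounded differences inequality, each tail of $\log Z-E\log Z$ beyond $t$ has probability at most $\exp\{-t^2/(2n\log^2M)\}$. The upper tail bound forces

$$E\log Z\ge-\log2-\sqrt{2n(\delta n+\log8)}\,\log M.$$

The lower tail bound then gives $\log Z\ge-2\sqrt\delta\,n\log M$ with probability tending to one. On that event $m_W^n/f_0^n\ge\pi(S_N)Z>e^{-cn/2}$, a contradiction. So $\pi(S_N)$ decreases exponentially. □

The uniformity in (U) is a real restriction. Let $\xi_j$ be the Rademacher functions on $[0,1]$. Choose $j\ge1$ with probability $2^{-j}$, choose $l$ uniformly among the next $\lceil e^{j^2}\rceil$ integers, and put $g=1+\xi_j/2+\xi_l/4$ on $[0,1]$. Then $\pi(B(g,1/8))\le e^{-j^2}$, so (12) and (U) fail.

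Yet (2) holds at each single density $p$. For $j\ge J(p)$ we have $\int p\xi_j<1/4$, whereas $\int g\xi_j=1/2$. Hoeffding tests therefore handle $J(p)\le j\le n$. The finitely many densities with $j<J(p)$ are handled by (3), and those with $j>n$ have mass $2^{-n}$.

## 5 Examples: Normal and Sine-Skewed Normal Mixtures

### 5.1 Normal Components

Let $\pi$ be any prior on $d$-variate normal densities. For a fixed density $p$, the sets $\{g>p\}$ have the form $\{x:q(x)>\log p(x)\}$ with $q$ quadratic. Their Vapnik-Chervonenkis dimension is bounded in terms of $d$ alone (Devroye and Lugosi, 2001, Chapter 4).

Reject $p$ if the empirical frequency of one of these sets differs from its $p$-probability by more than $\varepsilon/4$. The Vapnik-Chervonenkis and Hoeffding inequalities give (2), uniformly over all $p$. So every prior on normal mixtures with $k\le K$ is consistent. Bariletto *et al.* (2025) obtain the univariate case by another argument.

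A prior on the mean with tails proportional to $1/(|\mu|\log^2|\mu|)$, with the variance fixed, violates (E). Thus the envelope cannot be omitted from Theorem 4.

### 5.2 Consistent Components with an Inconsistent Mixture

Let $\phi$ be the standard normal density. For $|\theta|>1$ put

$$f(x|\theta)=\phi(x)\big(1+\tfrac12\sin\theta x\big),\qquad\pi(\theta)=\frac{1}{8|\theta|(1+\log|\theta|)^{5/4}}. \tag{14}$$

A related oscillating family is studied by Bariletto *et al.* (2025).

As $|\theta|\to\infty$, $f(\cdot|\theta)$ converges weakly to $\phi$, which is not in the family. Hence weak convergence to $f(\cdot|\theta_0)$ forces $\theta\to\theta_0$. Assumption (A1) holds at every $\theta_0$, and it implies weak consistency (Schwartz, 1965). The base posterior is therefore strongly consistent at every parameter value.

**Proposition 1**

*Use (14) with $K=2$, positive prior probabilities for $k=1$ and $k=2$, and independent components with an independent uniform weight. Let $f_0=\frac12f(\cdot|-2)+\frac12f(\cdot|2)=\phi$. Then the posterior probability of $\{f:\|f-f_0\|<0.09\}$ tends to zero in probability.*

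Proof: Put

$$A(\theta,\theta')=\int\phi(x)\sin\theta x\,\sin\theta'x\,dx=\tfrac12\big\{e^{-(\theta-\theta')^2/2}-e^{-(\theta+\theta')^2/2}\big\}.$$

Let $Z_n$ be the likelihood ratio of a single component to $\phi^n$, integrated over $\theta>e^n$. Its mean is $z_n=\frac12(1+n)^{-1/4}$. Its second moment is the prior integral of $(1+A/4)^n$ over $\theta,\theta'>e^n$. Pairs with $|\theta-\theta'|>n$ contribute at most $(1+o(1))z_n^2$, and the others at most $ne^{-n}(9/8)^n$. Thus $Z_n/z_n\to1$ in probability, and the posterior denominator is at least of order $n^{-1/4}$.

For the numerator, label the components so that $\theta$ has weight $w\ge1/2$. Put

$$\mu=\int f(x)\sin\theta x\,dx=\tfrac12\{wA(\theta,\theta)+(1-w)A(\theta,\theta')\}.$$

Then $|\mu|\le\|f-\phi\|$. If $k=1$ or $|\theta+\theta'|\ge2$, then $\mu\ge(1-2e^{-2})/8>0.09$. In the neighborhood we therefore have $k=2$ and $|\theta+\theta'|<2$. So $\theta$ and $\theta'$ have opposite signs, $A(\theta,\theta')<0$, and $\partial\mu/\partial w>1/5$.

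The part of the neighborhood with $|\mu|\le2n^{-1/3}$ thus has prior mass $O(n^{-1/3})$. The part with $|\theta|>n$ has mass $O(1/n)$. For the rest, consider the event

$$\sup_{|\theta|\le n}\Big|n^{-1}\sum_{i=1}^n\sin\theta X_i\Big|\le n^{-1/3}.$$

Its probability under $\phi$ tends to one, by Hoeffding's inequality on a grid of mesh $1/n$ and the Lipschitz constant $n^{-1}\sum|X_i|$. Under each remaining $f$ its probability is at most $\exp(-n^{1/3}/2)$.

The numerator is therefore $O_P(n^{-1/3})$, and the posterior probability is $O_P(n^{-1/12})$. □

Theorem 4 shows which priors rule out such behavior. The family (14) has envelope $3\phi/2$ and is Lipschitz in $\theta$ for the $L_1$ distance. Hence $\int|\theta|^\lambda\pi(\theta)d\theta<\infty$ for some $\lambda>0$ implies (E).

Conversely, the formula for $A$ shows that the ball of radius $0.1$ about $f(\cdot|\theta)$ contains only parameters within 2 of $\theta$. If the prior density is non-increasing in $|\theta|$, this ball has mass $O(1/|\theta|)$, so (12) requires such a moment. Among these priors, the statements of Theorem 1 hold exactly when $|\theta|$ has a finite moment of some positive order.

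## REFERENCES

Ashtiani, H., Ben-David, S. and Mehrabian, A. (2018). Sample-efficient learning of mixtures, in *Proc. AAAI Conference on Artificial Intelligence*; arXiv:1706.01596.

Bariletto, N., Flores, B. and Walker, S. G. (2025). Posterior consistency in parametric models via a tighter notion of identifiability, arXiv:2504.11360.

Bariletto, N. and Walker, S. G. (2025). On a necessary condition for posterior inconsistency, arXiv:2510.18126.

Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions, Technical Report 7, Department of Statistics, University of Illinois.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems, *Annals of Statistics*, **27**, 536–561.

Berta, M., Gavalakis, L. and Kontoyiannis, I. (2024). A third information-theoretic approach to finite de Finetti theorems, in *Proc. IEEE International Symposium on Information Theory*.

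Cheng, R. C. H. and Sahu, S. K. (2002). On strong consistency of posterior distributions in finite mixture models with unknown number of components, manuscript, University of Southampton.

Choi, T. and Ramamoorthi, R. V. (2008). Remarks on consistency of posterior distributions, *IMS Collections*, **3**, 170–186.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. New York: Springer.

Feldman, V. (2017). A general characterization of the statistical query complexity, in *Proc. Conference on Learning Theory*.

Freedman, D. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II, *Annals of Mathematical Statistics*, **36**, 454–456.

Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation, *Annals of Statistics*, **27**, 143–158.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

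Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions, *Annals of Statistics*, **1**, 38–53.

Liu, J., van Handel, R. and Verdú, S. (2020). Second-order converses via reverse hypercontractivity, *Mathematical Statistics and Learning*, **2**, 103–163.

Miller, J. W. (2023). Consistency of mixture models with a prior on the number of components, *Dependence Modeling*, **11**; arXiv:2205.03384.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity, *Geometric and Functional Analysis*, **23**, 1062–1097.

*Posterior consistency of infinite Gaussian mixtures with Kullback-Leibler support* (2026). Preprint, arXiv:2612.37389.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies, in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, pp. 373–387.

Schwartz, L. (1965). On Bayes procedures, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **4**, 10–26.

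Walker, S. (2004). New approaches to Bayesian consistency, *Annals of Statistics*, **32**, 2028–2043.
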